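\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\ball}{\mathrm{ball}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\err}{err}

\title{The Cost of Sampling in Active Kernel Regression:\\ A Formula for Every Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An active learner can choose where to evaluate its target, but it cannot measure the target's eigencoefficients directly. We quantify this handicap by the ratio between the minimax errors attainable from $n$ labels and from $n$ arbitrary linear measurements, for the least favorable kernel with given eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For every spectrum and every $n$, we prove that the squared error attainable from labels is within a factor of $4$ of $\max_{N>n}N(N-n)/(\sum_{i\le N}\lambda_i^{-1/2})^2$. We deduce that the ratio stays bounded if and only if $\lambda_k/\lambda_{2k}$ does. This settles a question of \citet{krieg}, who proved that the condition is sufficient and asked whether it can be relaxed. We also show that volume sampling is optimal for the Nystr\"om method, within a factor of $4$, under any prescribed sequence of low-rank approximation errors.
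\end{abstract}

\section{Introduction}

The eigenvalues of a kernel are the standard summary of how hard its functions are to learn. A learner that could measure the first $n$ eigencoefficients of a unit-norm target would have squared error at most $\lambda_{n+1}$. In regression we only get labels, even if we may choose the inputs. Whether $n$ labels at randomized, well-chosen inputs are as informative as $n$ linear measurements is therefore a basic question about active learning. For polynomially decaying spectra, \citet{ww} showed that they are, up to a power of $\log\log n$. \citet{krieg} removed this factor, and proved that the two errors are of the same order for every kernel satisfying the doubling condition $\lambda_{2k}\asymp\lambda_k$. After his Corollary~1, he asks whether the condition can be relaxed. It excludes exponential decay, the spectrum of the Gaussian kernel, and any spectrum with increasingly large gaps.

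Later work on active least squares applies to all spectra, but does not answer this question. The top $k$ eigenfunctions can be fitted from $O(k)$ labels with error $O(\lambda_{k+1})$ \citep{chenprice,dc}. Without doubling, however, a constant factor in the sample size is an unbounded factor in the error. With $n\ge k$ labels, \citet{chkifa} lose the factor $1+(1-\sqrt{(k-1)/n})^{-2}$, and for $n=k$, \citet{dw} lose the factor $n+1$. These bounds do not tell us for which spectra a loss is unavoidable. To our knowledge, the general lower bounds for randomized learners are those inherited from linear measurements \citep{novak}, which cannot separate the two kinds of information. For deterministic learners, sharp spectral bounds are known up to a constant factor in the sample size \citep{hknv,dku}. The obstruction they identify is slow decay, which randomization overcomes.

In this paper, we compare labels with linear measurements at the same sample size, with no regularity assumption on the spectrum. We give a closed-form expression for the error attainable from labels under the least favorable eigenfunctions. It is accurate within a factor of $4$ for every spectrum and every $n$. The upper bound uses non-adaptive linear learners, while the lower bound holds for all learners. The expression yields necessary and sufficient conditions for the cost of sampling to be negligible or bounded. In particular, the answer to Krieg's question is negative in a strong sense: \emph{every} spectrum that violates doubling belongs to a kernel for which his conclusion fails. For the spectrum of the Gaussian kernel in dimension $d$, the worst-case cost is of order $n^{1/d}$, and for $d\ge2$ random eigenfunctions already incur it. Finally, we apply our analysis to the Nystr\"om method and match the spectrum-dependent upper bounds of \citet{dkm}.

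\section{Problem Formulation}

Let $(\cX,\mu)$ be a probability space and write $\|\cdot\|$ for the norm of $L^2(\mu)$ or of a Euclidean space. A \emph{spectrum} is a sequence $\lambda_1\ge\lambda_2\ge\cdots>0$ with $\lambda_i\to0$. Throughout, $n\ge1$.

\subsection{Learning from Labels}

Given an orthonormal system $\phi=(\phi_i)$ in $L^2(\mu)$, let $\cH$ consist of the functions $f=\sum_i v_i\phi_i$ with $\|f\|_\cH^2:=\sum_i v_i^2/\lambda_i<\infty$. When $\sum_i\lambda_i<\infty$, this is the reproducing kernel Hilbert space of $K(x,x')=\sum_i\lambda_i\phi_i(x)\phi_i(x')$.

A learner chooses $x_1,\dots,x_n\in\cX$, observes the labels $f(x_j)$, and returns $\hat f\in L^2(\mu)$. It may be any measurable rule, including a randomized, adaptive or nonlinear one. If the elements of $\cH$ are only defined almost everywhere, we require its queries to avoid each null set almost surely. Our lower bounds use functions defined everywhere and need no such requirement. We consider
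\[
R_n(\phi):=\inf_{\text{learners}}\ \sup_{f\in\cH\setminus\{0\}}\frac{\E\|\hat f-f\|^2}{\|f\|_\cH^2}
\qquad\text{and}\qquad
R_n^{\ball}(\phi):=\inf_{\text{learners}}\ \sup_{\|f\|_\cH\le1}\E\|\hat f-f\|^2 .
\]
In the first quantity, the learner is not told the scale of the target. The second is the square of the error studied by \citet{krieg}. Clearly $R_n^\ball\le R_n$, and all our lower bounds on $R_n$ hold for $R_n^\ball$ after division by $17$ (Lemma~\ref{lem:bayes}).

\subsection{Learning from Linear Measurements}

Define $R_n^\lin$ in the same way as $R_n$, but let each query be any continuous linear functional on $\cH$. We will use the sums
\[
A_N:=\sum_{i\le N}\lambda_i^{-1}\qquad\text{and}\qquad B_N:=\sum_{i\le N}\lambda_i^{-1/2}.
\]
The benchmark $R_n^\lin$ does not depend on the eigenfunctions. It is given by
\begin{equation}\label{eq:lin}
R_n^\lin=\max_{N>n}\frac{N-n}{A_N}\le\lambda_{n+1}.
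\end{equation}
This formula is classical for linear randomized methods \citep[see][]{novak}, and we verify it for our definition in Appendix~\ref{app:lin}.

\subsection{Closed-form Error under a Gaussian Prior}

Let $\Sigma$ be a positive definite $m\times m$ matrix with eigenvalues $c_1\ge\dots\ge c_m$, and let $y\sim\mathcal N(0,\Sigma)$. The Bayes error after observing the coordinates in $S\subseteq[m]$ is
\[
\err(\Sigma,S):=\tr\Cov(y\mid y_S)=\tr\big(\Sigma-\Sigma_{\cdot S}\Sigma_{SS}^{-1}\Sigma_{S\cdot}\big),
\]
and it is attained by a linear function of $y_S$. For $n<m$, \emph{volume sampling} draws a set of size $n$ with probability proportional to $\det\Sigma_{SS}$. If $e_k$ denotes the $k$-th elementary symmetric polynomial in $c$, then \citep{drvw}
\begin{equation}\label{eq:vs}
\E_S\,\err(\Sigma,S)=V_n(c):=(n+1)\kappa,\qquad\text{where}\quad\kappa:=\frac{e_{n+1}}{e_n}.
\end{equation}
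Indeed, the conditional variance of $y_j$ for $j\notin S$ is the ratio of the principal minors indexed by $S\cup\{j\}$ and $S$, and the principal minors of size $k$ sum to $e_k$. \citet{gs} showed that, for $0\le k\le n$,
\begin{equation}\label{eq:gs}
V_n(c)\le\frac{n+1}{n+1-k}\sum_{i>k}c_i .
\end{equation}

\section{Cost of Sampling}

If the eigenfunctions are indicators of disjoint sets, a label is an eigencoefficient and nothing is lost. To find out what the spectrum alone can guarantee, we take the least favorable eigenfunctions.

\begin{defn}
The \emph{cost of sampling} of a spectrum at sample size $n$ is
\[
C_n:=\frac{\sup_\phi R_n(\phi)}{R_n^\lin},
\]
where the supremum is over all probability spaces and orthonormal systems.
\end{defn}

Our main result determines the numerator.

\begin{theorem}\label{thm:main}
For every spectrum and every $n$,
\[
\Phi_n\le\sup_\phi R_n(\phi)\le4\,\Phi_n,\qquad\text{where}\quad\Phi_n:=\max_{N>n}\frac{N(N-n)}{B_N^2}.
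\]
\end{theorem}

Since $N/B_N$ decreases to zero, the maximum is attained and $\Phi_n\to0$. Both $R_n^\lin$ and $\Phi_n$ maximize $1-n/N$ times a power mean of $\lambda_1,\dots,\lambda_N$. The order of the mean is $-1$ for linear measurements and $-1/2$ for labels. In particular, $C_n\ge1$.

The proof rests on four lemmas, which are established in the appendix. The first uses minimax duality to turn the Bayesian formula \eqref{eq:vs} into a guarantee for every target.

\begin{lemma}\label{lem:reduce}
For $\eta>0$, let $\rho(\eta)$ be the supremum of $V_n(c)$ over all $m>n$ and $c_1\ge\dots\ge c_m>0$ with $\sum_ic_i/(\lambda_i+\eta)\le1$. Then $R_n(\phi)\le\lim_{\eta\to0}\rho(\eta)$ for every $\phi$, even if only non-adaptive linear learners are allowed.
\end{lemma}

The second lemma is the central step. It replaces the small eigenvalues of any prior by a block of equal ones, without increasing any tail sum, so that $V_n$ is controlled by a harmonic mean.

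\begin{lemma}\label{lem:round}
Let $m>n$ and $c_1\ge\dots\ge c_m>0$. There are $N$ with $n<N\le m$ and $c_1'\ge\dots\ge c_N'>0$ such that
\[
\sum_{i>k}c_i'\le\sum_{i>k}c_i\ \text{ for all }k\ge0
\qquad\text{and}\qquad
V_n(c)\le\frac{4N(N-n)}{\sum_{i\le N}1/c_i'} .
\]
\end{lemma}

The same harmonic mean is unavoidable for suitable eigenvectors. The next lemma extends the simplex example of \citet{drvw}, in which $N=n+1$.

\begin{lemma}\label{lem:flat}
For any $c_1,\dots,c_N>0$, there is an orthogonal matrix $O$ such that $\Sigma=O\diag(c)O^T$ satisfies
\[
\err(\Sigma,S)\ge\frac{N(N-|S|)}{\sum_{i\le N}1/c_i}\qquad\text{for all }S\subseteq[N].
\]
\end{lemma}

Finally, we pass from Bayes error to minimax error. Partition $\cX$ into cells $I_1,I_2,\dots$ of positive measure, and write $\psi_j=\mathbf 1_{I_j}/\sqrt{\mu(I_j)}$.

\begin{lemma}\label{lem:bayes}
Suppose that $\phi_1,\dots,\phi_N$ lie in the span of $\psi_1,\dots,\psi_M$. Let $v\sim\mathcal N(0,\diag(c_1,\dots,c_N))$ with $\sum_ic_i/\lambda_i\le1$, and write $\sum_iv_i\phi_i=\sum_jy_j\psi_j$. If $\tr\Cov(y\mid y_S)\ge J>0$ whenever $|S|\le n$, then $R_n(\phi)\ge J$ and $R_n^\ball(\phi)\ge J/17$.
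\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the lower bound, let $N$ attain $\Phi_n$ and put $c_i=\sqrt{\lambda_i}/B_N$ for $i\le N$. Then $\sum_ic_i/\lambda_i=1$ and $\sum_i1/c_i=B_N^2$. Partition $[0,1)$ into countably many intervals and take $O$ from Lemma~\ref{lem:flat}. Set $\phi_i=\sum_{j\le N}O_{ji}\psi_j$ for $i\le N$, and $\phi_i=\psi_i$ for $i>N$. Lemma~\ref{lem:bayes} applies with $J=\Phi_n$.

For the upper bound, let $c$ be feasible for $\rho(\eta)$ and take $N,c'$ from Lemma~\ref{lem:round}. The weights $1/(\lambda_i+\eta)$ are nondecreasing, so summation by parts gives $\sum_ic_i'/(\lambda_i+\eta)\le1$. Write $B_{N,\eta}=\sum_{i\le N}(\lambda_i+\eta)^{-1/2}$. By the Cauchy--Schwarz inequality, $B_{N,\eta}^2\le\sum_i1/c_i'$, and hence
\[
\rho(\eta)\le4\sup_{N>n}\frac{N(N-n)}{B_{N,\eta}^2}.
\]
Fix $N_0$ with $(N_0/B_{N_0})^2\le\Phi_n$. Every term with $N\ge N_0$ is at most $(N_0/B_{N_0,\eta})^2$, and only finitely many other terms remain. Thus $\lim_{\eta\to0}\rho(\eta)\le4\Phi_n$, and Lemma~\ref{lem:reduce} completes the proof.
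\end{proof}

The rest of this section describes $C_n$ through the doubling ratios
\[
\gamma_k:=\lambda_k/\lambda_{2k}.
\]

\subsection{Negligible Cost}

We first ask when $C_n$ is close to $1$. For this we need an upper bound without the factor $4$.

\begin{theorem}\label{thm:upper}
For all $0\le k\le n<N$,
\[
C_n\le\Big(1-\frac{k}{n+1}\Big)^{-1}\Big(1-\frac nN\Big)^{-1}\frac{\lambda_{k+1}}{\lambda_N}.
\]
\end{theorem}

So the cost is negligible if the spectrum is nearly constant from well below $n$ to well above it. The following lower bound will show that this is also necessary.

\begin{theorem}\label{thm:lower}
Let $N\ge2$ and $n=\lceil N-\lambda_NA_N\rceil$. If $n\ge1$, then $C_n\ge NA_{N-1}/B_N^2$.
\end{theorem}

The ratio $B_N^2/A_N$ is an effective rank, in the sense of \citet{bartlett}, of the numbers $\lambda_1^{-1/2},\dots,\lambda_N^{-1/2}$. Apart from the last term of $A_N$, Theorem~\ref{thm:lower} says that the cost is at least the dimension $N$ divided by this effective rank.

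\begin{example}[Logarithmic decay]
Let $\lambda_i=\log^{-\alpha}(i+1)$ with $\alpha>0$. Taking $k\approx n/\log n$ and $N\approx n\log n$ in Theorem~\ref{thm:upper} gives $C_n\to1$.
\end{example}

\subsection{Bounded Cost}

If $\gamma_k\le\gamma$ for all $k$, then Theorem~\ref{thm:upper} with $k=\lfloor n/2\rfloor$ and $N=2n$ gives $C_n\le4\gamma^2$. This is the regime covered by \citet{krieg}. Theorem~\ref{thm:main} identifies the size of the constant.

\begin{example}[Power law decay]
Let $\lambda_i=i^{-\alpha}$ with $\alpha>0$. Then $NA_N/B_N^2\to(1+\alpha/2)^2/(1+\alpha)$, and so
\[
\frac{(\alpha+2)^2}{4(\alpha+1)}\le\liminf_{n\to\infty}C_n\le\limsup_{n\to\infty}C_n\le\frac{(\alpha+2)^2}{\alpha+1}.
\]
The cost grows linearly with the exponent of decay.
\end{example}

\subsection{Unbounded Cost}

Without doubling, the cost can be a power of $n$. Two examples show how this happens.

\begin{example}[A spectral gap]
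Let $\lambda_1=\dots=\lambda_n=1$ and $\lambda_{n+1}=\dots=\lambda_{2n}=\epsilon$, where $n^{-2}\le\epsilon\le1$. Then $\epsilon/2\le R_n^\lin\le\epsilon$. We have $B_{n+s}\ge n+s/\sqrt\epsilon$, with equality for $s\le n$. Using $s=\lceil n\sqrt\epsilon\rceil$ for the lower bound, we get
\[
\sqrt\epsilon/9\le\Phi_n\le\sqrt\epsilon/4+\epsilon .
\]
Labels thus achieve the square root of the error of linear measurements. For $\epsilon=1/n$ this is of order $n^{-1/2}$, whereas the least squares guarantees quoted in the introduction give only a constant.
\end{example}

\begin{example}[Exponential and stretched exponential decay]\label{ex:exp}
Let $\lambda_i\asymp\exp(-b\,i^\beta)$ with $b>0$ and $0<\beta\le1$. Comparing sums with integrals gives $A_N\asymp N^{1-\beta}\lambda_N^{-1}$ and $B_N\asymp N^{1-\beta}\lambda_N^{-1/2}$. Both maxima are reached, up to constants, when $N-n\asymp n^{1-\beta}$. Hence
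\[
R_n^\lin\asymp\lambda_n,\qquad\Phi_n\asymp n^\beta\lambda_n,\qquad C_n\asymp n^\beta .
\]
The Gaussian kernel under an isotropic Gaussian distribution on $\R^d$ has eigenvalues proportional to $q^j$ with multiplicity $\binom{j+d-1}{d-1}$, for some $q<1$ \citep{rw}. This corresponds to $\beta=1/d$. The upper bound applies to the Gaussian kernel itself, and the lower bound to other kernels with its spectrum.
\end{example}

In general, a single large doubling ratio forces a large cost at some nearby sample size, however the drop in the spectrum is distributed.

\begin{theorem}\label{thm:drop}
Let $k\ge1$ and $p\ge2$ be integers with $\gamma_k>9^p$. Then some $n$ with $k\le n<3k$ satisfies
\[
\Phi_n\ge\frac{\min\{p,k\}}{200}\,\lambda_{n+1}.
\]
\end{theorem}

The eigenfunctions in Theorem~\ref{thm:main} depend on $n$, while Krieg's question concerns a fixed space. We remove this dependence by placing hard instances side by side, as \citet{dkm} did with simplices.

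\begin{theorem}\label{thm:single}
For every spectrum and every infinite set $\mathcal I$ of sample sizes, there is one orthonormal system on $[0,1)$ such that $R_n(\phi)\ge\Phi_n/4$ and $R_n^\ball(\phi)\ge\Phi_n/68$ for infinitely many $n\in\mathcal I$. If $\sum_i\lambda_i<\infty$, we can also arrange that $K(x,x)$ is constant.
\end{theorem}

Together, these bounds classify all spectra.

\begin{theorem}\label{thm:class}
For every spectrum, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $C_n\to1$ if and only if $\gamma_k\to1$.
\item $C_n$ is bounded if and only if $\gamma_k$ is bounded.
\item If $\gamma_k$ is unbounded, then one orthonormal system has $\limsup_nR_n^\ball(\phi)/\lambda_{n+1}=\infty$.
\end{enumerate}
\end{theorem}

Linear measurements attain error $\lambda_{n+1}$ even without randomization. Part (c) therefore shows that Corollary~1 of \citet{krieg} extends to no spectrum beyond those it already covers.

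\subsection{Random Eigenfunctions}

The lower bound in Theorem~\ref{thm:main} does not require a special construction, provided that $N-n$ is not too small. Consider a uniformly weighted pool of $M$ points and keep the first $M$ eigenvalues.

\begin{theorem}\label{thm:random}
Let $\phi_i=\sum_{j\le M}O_{ji}\psi_j$ for $i\le M$, where $O$ is a Haar-distributed orthogonal matrix. With probability at least $1-1/M$,
\[
R_n(\phi)\ge\frac{N(N-n)}{16B_N^2}
\]
holds simultaneously for all $1\le n<N\le M$ with $(N-n)^2\ge400\,n\log(eM/n)$.
\end{theorem}

In Example~\ref{ex:exp} with $\beta\le1/2$ and $M$ large, we may take $N-n=\lceil31n^{1-\beta}\rceil$ whenever $M/4\le n\le M/2$. A typical kernel on the pool then loses a factor of order $n^\beta$ at all of these sample sizes, however the labeled points are chosen.

\section{Application: The Nystr\"om Method}

The quantity $\err(\Sigma,S)$ is also the trace-norm error of the Nystr\"om approximation of $\Sigma$ from the columns in $S$. Equivalently, it is the squared Frobenius error of column subset selection for a matrix with Gram matrix $\Sigma$. Fix a summable spectrum and put
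\[
T_k:=\sum_{i>k}\lambda_i\qquad\text{and}\qquad r_k:=T_k/\lambda_{k+1}.
\]
Here $T_k$ is the best error at rank $k$, and $r_k$ is the effective rank of the tail \citep{bartlett}. Let $W_n$ be the supremum of $\min_{|S|\le n}\err(\Sigma,S)$ over positive definite matrices of any size whose best rank-$k$ error is at most $T_k$ for every $k\ge0$.

Earlier lower bounds for this problem use specially chosen eigenvalues \citep{drvw,gs,dkm}. Lemmas~\ref{lem:round} and~\ref{lem:flat} show that volume sampling is optimal, within a constant, for every sequence $(T_k)$. We define $V_n(\lambda)$ by \eqref{eq:vs}, which makes sense for summable sequences.

\begin{theorem}\label{thm:nys}
For every summable spectrum and every $n$, we have $V_n(\lambda)/4\le W_n\le V_n(\lambda)$. Moreover, $W_n/T_n$ is bounded if and only if $k/r_k$ is bounded.
\end{theorem}

For standard rates of decay, the hard matrix can have exactly the eigenvalues $\lambda_1,\dots,\lambda_m$, for any large $m$. Apply Lemma~\ref{lem:flat} to the first $N$ of them and put the others in a separate diagonal block. Then any $n$ columns have error at least $N(N-n)/A_N$. If $\lambda_i=i^{-\alpha}$ with $\alpha\ge2$, the choice $N=\lceil\alpha n/(\alpha-1)\rceil$ gives
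\[
\frac{N(N-n)}{A_NT_n}\to(\alpha+1)(1-1/\alpha)^\alpha\ge\frac{\alpha+1}4 .
\]
If $\lambda_i=(1-\delta)^i$ with $\delta\le1/2$, the choice $N=n+s$ with $s=\lceil1/\delta\rceil$ gives
\[
\frac{N(N-n)}{A_NT_n}\ge Ns\delta^2(1-\delta)^{s-1}\ge\frac{\delta n}4 .
\]
The approximation factors $O(\alpha)$ and $O(1+\delta n)$ proved by \citet{dkm} for these spectra are therefore tight, for any method of selecting columns.

\section{Conclusion}

We have determined, within a factor of $4$, what the spectrum of a kernel guarantees about learning from $n$ chosen labels. Passing from linear measurements to labels changes the order of a power mean from $-1$ to $-1/2$. The resulting loss is bounded exactly under the doubling condition, and tends to $1$ exactly for slowly varying spectra.

Our labels are noiseless, and our learner comes from a minimax argument, for which we make no claim about running time. The lower bounds also leave room for particular kernels to do better. It would be interesting to know the cost for the Gaussian kernel itself, and whether one kernel with geometric decay can lose a factor of order $n$ at every sample size.

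\appendix

\section{Supplemental Proofs}

\subsection{Linear Measurements}\label{app:lin}

\begin{proof}[Proof of \eqref{eq:lin}]
Let $t=\max_{N>n}(N-n)/A_N$. Since $A_N\ge(N-n)/\lambda_{n+1}$, we have $t\le\lambda_{n+1}$. The numbers $\pi_i=(1-t/\lambda_i)_+$ sum to $\max_{N\ge0}(N-tA_N)\le n$. Hence there is a random set of at most $n$ indices that contains each $i$ with probability $\pi_i$. Measuring these coefficients and setting the others to zero has expected error $\sum_i(1-\pi_i)v_i^2\le t\|f\|_\cH^2$.

Conversely, let $v_1,\dots,v_N$ be independent standard Gaussians and let the other coefficients vanish. By induction on the queries, the posterior after $n$ adaptive linear measurements is a standard Gaussian on an affine subspace of dimension at least $N-n$. So every learner has expected error at least $N-n$, while $\E\|f\|_\cH^2=A_N$.
\end{proof}

\subsection{Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
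The function $\rho$ is nondecreasing, and it is finite by \eqref{eq:gs}. Fix $\eta>0$.

\emph{Discretization.} The unit ball of $\cH$ is compact in $L^2(\mu)$ and simple functions are dense. So there is a partition into finitely many cells $I_1,\dots,I_m$ of positive measure such that the projection $P$ onto the span of $\psi_1,\dots,\psi_m$ satisfies $\|f-Pf\|\le\eta\|f\|_\cH$ for all $f\in\cH$. Define $F:\cH\to\R^m$ by $(Ff)_j=\langle f,\psi_j\rangle$, and let $G=FF^*+\eta I$. The map $F$ is the embedding of $\cH$ into $L^2(\mu)$ followed by a contraction. Hence the $i$-th largest eigenvalue of $G$ is at most $\lambda_i+\eta$. Moreover,
\begin{equation}\label{eq:G}
(Ff)^TG^{-1}(Ff)\le\|f\|_\cH^2\qquad\text{and}\qquad G^{-1}\preceq\eta^{-1}I.
\end{equation}

\emph{Duality.} We claim that there is a random $m\times m$ matrix $L$, with at most $n$ nonzero columns, such that
\begin{equation}\label{eq:dual}
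\E\,(I-L)^T(I-L)\preceq(\rho(\eta)+\eta)\,G^{-1}.
\end{equation}
If $m\le n$, take $L=I$. Otherwise, let $\mathcal Q$ be the convex hull of the matrices $G^{1/2}(I-L)^T(I-L)G^{1/2}$ over all $L$ with at most $n$ nonzero columns. Let $\mathcal Z$ be the compact convex set of positive semidefinite matrices with trace one. The minimax theorem \citep{sion} gives
\[
\inf_{Q\in\mathcal Q}\|Q\|_{\mathrm{op}}=\sup_{Z\in\mathcal Z}\ \inf_{Q\in\mathcal Q}\tr(ZQ).
\]
Suppose first that $Z$ is positive definite, and let $c_1\ge\dots\ge c_m$ be the eigenvalues of $\Sigma=G^{1/2}ZG^{1/2}$. The trace of a product of symmetric matrices is at least the inner product of their oppositely ordered eigenvalues \citep[Chapter~9]{moa}. Therefore
\[
\sum_i\frac{c_i}{\lambda_i+\eta}\le\tr(\Sigma G^{-1})=1.
\]
By \eqref{eq:vs}, some $S$ of size $n$ has $\err(\Sigma,S)\le V_n(c)\le\rho(\eta)$. The matrix $L$ defined by $Ly=\Sigma_{\cdot S}\Sigma_{SS}^{-1}y_S$ gives a $Q\in\mathcal Q$ with $\tr(ZQ)=\err(\Sigma,S)$. For singular $Z$, apply this to $(Z+\epsilon I)/(1+m\epsilon)$ and use $Q\succeq0$ to get $\inf_Q\tr(ZQ)\le(1+m\epsilon)\rho(\eta)$ for every $\epsilon>0$. Thus some $Q\in\mathcal Q$ has norm at most $\rho(\eta)+\eta$, which is \eqref{eq:dual}.

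\emph{The learner.} Draw $X_j\sim\mu(\cdot\mid I_j)$ for each $j$, independently of $L$, and put $z_j=\sqrt{\mu(I_j)}f(X_j)$. The output $\hat f=\sum_j(Lz)_j\psi_j$ needs at most $n$ labels. Let $\|f\|_\cH=1$. Then $\E z=Ff$ and $\E\|z-Ff\|^2=\|f-Pf\|^2\le\eta^2$. By \eqref{eq:G} and \eqref{eq:dual},
\[
\E\|Lz-z\|^2\le(\rho(\eta)+\eta)\,\E\,z^TG^{-1}z\le(\rho(\eta)+\eta)(1+\eta).
\]
Since $\|\hat f-f\|\le\|Lz-z\|+\|z-Ff\|+\|Pf-f\|$, Minkowski's inequality gives
\[
\sqrt{R_n(\phi)}\le\sqrt{(\rho(\eta)+\eta)(1+\eta)}+2\eta .
\]
Now let $\eta\to0$.
\end{proof}

In the next proof, $\kappa$ plays the part of the effective regularization of ridgeless regression, and the numbers $p_i$ play the part of the mode learnabilities. We cut the spectrum at a constant multiple of $\kappa$ and use that the learnabilities sum to $n$, a device with which \citet{zhou} bound the overfitting coefficient. Using the sample sizes $n$ and $n+1$ together lets us round to an integer dimension without loss.

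\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $e_k^{(i)}$ be the elementary symmetric polynomial with $c_i$ omitted, so that $e_k=e_k^{(i)}+c_ie_{k-1}^{(i)}$. Define
\[
p_i=\frac{c_ie_{n-1}^{(i)}}{e_n},\qquad q_i=\frac{c_ie_n^{(i)}}{e_{n+1}},\qquad x_i=\frac{2c_i}{\kappa}.
\]
Then $p_i,q_i\in[0,1]$, $\sum_ip_i=n$, $\sum_iq_i=n+1$, and $q_i=x_i(1-p_i)/2$. Newton's inequality gives
\[
q_i-p_i=q_i(1-p_i)-p_i(1-q_i)=\frac{c_i\big((e_n^{(i)})^2-e_{n-1}^{(i)}e_{n+1}^{(i)}\big)}{e_ne_{n+1}}\ge0 .
\]
It follows that $p_i+q_i\le2q_i\le x_i$. If $x_i>1$, we also have
\[
2-p_i-q_i=\frac{2q_i}{x_i}+(1-q_i)\ge\frac1{x_i}.
\]
Let $h$ be the number of indices with $x_i>1$, and put $\nu=h+\sum_{i>h}x_i$. Summing the second bound over $i\le h$ and the first over $i>h$ yields
\begin{equation}\label{eq:sum}
2n+1\le2h-\sum_{i\le h}\frac1{x_i}+\sum_{i>h}x_i=h+\nu-\sum_{i\le h}\frac1{x_i}.
\end{equation}
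Take $N=\lfloor\nu\rfloor$, so that $h\le N\le m$, and let $c_i'=\max\{c_i,\kappa/2\}$ for $i\le N$. By \eqref{eq:sum},
\[
\frac\kappa2\sum_{i\le N}\frac1{c_i'}=\sum_{i\le h}\frac1{x_i}+N-h\le N+\nu-2n-1<2(N-n).
\]
Hence $N>n$ and $V_n(c)\le N\kappa\le4N(N-n)/\sum_i(1/c_i')$.

It remains to compare the tails. For $h\le k\le N$, we have $x_i\le1$ when $h<i\le k$, and so
\[
\frac2\kappa\sum_{i>k}c_i\ge\nu-k\ge N-k=\frac2\kappa\sum_{i>k}c_i'.
\]
For $k<h$, both tails contain the same additional terms. For $k>N$, the tail of $c'$ is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Any $c$ that is feasible for $\rho(\eta)$ has $\sum_{i>k}c_i\le\lambda_{k+1}+\eta$. Lemma~\ref{lem:reduce} and \eqref{eq:gs} then give $R_n(\phi)\le\lambda_{k+1}(n+1)/(n+1-k)$. Since $A_N\le N/\lambda_N$, we also have $R_n^\lin\ge(1-n/N)\lambda_N$.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
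By the Schur--Horn theorem \citep[Chapter~9]{moa}, every real symmetric matrix is orthogonally similar to one with constant diagonal. Choose $O$ so that $(\Sigma^{-1})_{jj}=N^{-1}\sum_i1/c_i$ for all $j$. For $j\notin S$, the variance of $y_j$ given $y_S$ is at least its variance given all other coordinates, which is $1/(\Sigma^{-1})_{jj}$. Sum over $j\notin S$.
\end{proof}

The next proof is the usual comparison with a Gaussian prior, followed by truncation to a ball in the manner of \citet{heinrich}.

\begin{proof}[Proof of Lemma~\ref{lem:bayes}]
Let $f=\sum_iv_i\phi_i$ and condition on the learner's random seed. Each query reveals at most one coordinate of $y$. For a fixed $S\subseteq[M]$, the event that the revealed coordinates are exactly those in $S$ is determined by $y_S$, and on this event so is $\hat f$. The residual $y-\E[y\mid y_S]$ is a centered Gaussian vector independent of $y_S$. Let $\xi$ be this residual for the set that is actually revealed. Given the observations, $\xi$ is then centered Gaussian, with a covariance of trace $\tau\ge J$. Therefore $\E\|\hat f-f\|^2\ge J$. Since $\E\|f\|_\cH^2\le1$, we get $R_n(\phi)\ge J$.

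Now take a learner with error at most $r$ on the unit ball. After rescaling, it has error at most $tr$ on $\{\|f\|_\cH^2\le t\}$. Let it stop and return zero wherever it is undefined. Let $f'$ be the function with coordinates $y-2\xi$. It produces the same observations as $f$, and $(\hat f,f')$ has the same law as $(\hat f,f)$. By the parallelogram law,
\[
\|\hat f-f\|^2+\|\hat f-f'\|^2\ge2\|\xi\|^2 .
\]
Let $\mathcal E$ be the event that both $f$ and $f'$ lie in the ball, and put $Y=\|\xi\|^2/\tau$. A positive semidefinite quadratic form in centered Gaussians has second moment at most three times its squared mean. Hence $\E Y=1$, $\E Y^2\le3$ and $\Pr(\mathcal E^c)\le6/t^2$. By the Cauchy--Schwarz inequality,
\[
tr\ge\E\big[\|\xi\|^2\mathbf 1_{\mathcal E}\big]\ge J\,\E[Y\mathbf 1_{\mathcal E}]\ge J\big(1-\sqrt{18}/t\big).
\]
The choice $t=2\sqrt{18}$ gives $r\ge J/(4\sqrt{18})\ge J/17$.
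\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The sum $j-\lambda_NA_j=\sum_{i\le j}(1-\lambda_N/\lambda_i)$ is maximized at $j=N$, where it is at most $n$. So $R_n^\lin\le\lambda_N$ by \eqref{eq:lin}. Also, $N-n\ge\lambda_NA_N-1=\lambda_NA_{N-1}>0$. Thus $\Phi_n\ge N\lambda_NA_{N-1}/B_N^2$, and we apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drop}]
Write $w_j=\lambda_j^{-1/2}$, and let $i$ maximize $w_j(3k-j)^p$ over $1\le j<3k$. For $j\le k$, the assumption gives
\[
w_j(3k-j)^p\le w_k(3k)^p<w_{2k}k^p,
\]
so $i>k$. Put $D=3k-i$, $s=\lfloor D/(2p)\rfloor$, $n=i-1$ and $N=i+s$. Then $1\le D<2k$ and $N<3k$. By the choice of $i$,
\[
B_N\le w_iD^p\sum_{t\ge D-s}t^{-p}\le w_i\Big(\frac D{D-s}\Big)^p\Big(1+\frac{D-s}{p-1}\Big).
\]
Bernoulli's inequality gives $(1-s/D)^p\ge1/2$, and we have $(D-s)/(p-1)\le2D/p\le4(s+1)$. Hence $B_N\le10(s+1)w_i$. Since $N-n=s+1\le k/p+1$,
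\[
\Phi_n\ge\frac{N\lambda_{n+1}}{100(s+1)}\ge\frac{k\,\lambda_{n+1}}{100(k/p+1)}\ge\frac{\min\{p,k\}}{200}\lambda_{n+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Partition $[0,1)$ into countably many intervals and start with $\phi_1=\psi_1$. Suppose that $\phi_1,\dots,\phi_M$ have been chosen and have the same span as $\psi_1,\dots,\psi_M$. Since $\Phi_n\to0$, we can pick $n\in\mathcal I$ with $n\ge2M$ and $\Phi_n\le\lambda_M/M$. Let $N$ attain $\Phi_n$, and define
\[
c_i=\frac{\lambda_M}{2M}\quad(i\le M),\qquad c_i=\frac{\sqrt{\lambda_i}}{2B_N}\quad(M<i\le N).
\]
Then $\sum_ic_i/\lambda_i\le1$. Obtain $\phi_{M+1},\dots,\phi_N$ by rotating $\psi_{M+1},\dots,\psi_N$ with the matrix that Lemma~\ref{lem:flat} provides for $c_{M+1},\dots,c_N$.

Under this prior, each of $y_1,\dots,y_M$ is independent of all other coordinates. If $S$ omits one of them, the posterior trace is at least $\lambda_M/(2M)\ge\Phi_n/2$. Otherwise $S$ contains at most $n-M$ coordinates of the new block, and the trace is at least
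\[
\frac{(N-M)(N-n)}{\sum_{M<i\le N}1/c_i}\ge\frac{(N/2)(N-n)}{2B_N^2}=\frac{\Phi_n}4 .
\]
Lemma~\ref{lem:bayes} gives both bounds at this $n$, whatever eigenfunctions are chosen later. Replace $M$ by $N$ and repeat.

The rotations form a block diagonal matrix $O$ that does not depend on the lengths of the intervals. On $I_j$ we have $K(x,x)=d_j/\mu(I_j)$, where $d_j=\sum_i\lambda_iO_{ji}^2>0$ and $\sum_jd_j=\sum_i\lambda_i$. If this sum is finite, choose $\mu(I_j)$ proportional to $d_j$.
\end{proof}

For random eigenfunctions, we use the following concentration inequality \citep[Theorem~5.17]{meckes}. If $U$ is Haar-distributed on $SO(N)$ and $g$ is $\ell$-Lipschitz for the Frobenius norm, then for $t>0$,
\begin{equation}\label{eq:conc}
\Pr\big(g(U)\ge\E g(U)+t\big)\le\exp\Big(-\frac{(N-2)t^2}{24\ell^2}\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Fix an admissible pair $(n,N)$ and a set $S$ of size $n$, and put $s=N-n\ge20$. Use the prior $c_i=\sqrt{\lambda_i}/B_N$ for $i\le N$. Its precision matrix $\Lambda=\diag(1/c_i)$ has trace $u=B_N^2$. We observe $y_S=O_{S,[N]}v$. The null space of $O_{S,[N]}$ has dimension $s$ almost surely, and it is uniformly distributed by the invariance of Haar measure. If the columns of $E$ are an orthonormal basis of this null space, then
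\[
\tr\Cov(y\mid y_S)=\tr\Cov(v\mid y_S)=\tr\big((E^T\Lambda E)^{-1}\big).
\]
Let $\Lambda_0$ be obtained from $\Lambda$ by setting the entries larger than $2u/s$ to zero. There are fewer than $s/2$ such entries. The quantity $\|\Lambda_0^{1/2}E\|_F$ depends only on the null space, so we may take $E$ to be $s$ columns of a Haar matrix in $SO(N)$. It is $\sqrt{2u/s}$-Lipschitz, and its mean is at most $\sqrt{su/N}$. Applying \eqref{eq:conc} with $t=\sqrt{su/N}$ shows that
\[
\tr(E^T\Lambda_0E)\le4su/N
\]
except with probability $\exp(-s^2/96)$.

On this event, choose the basis so that its first $s'\ge s/2$ vectors $a_1,\dots,a_{s'}$ vanish on the discarded coordinates. Then $\sum_{j\le s'}a_j^T\Lambda a_j\le4su/N$. Every positive definite $Q$ satisfies $(Q^{-1})_{jj}\ge1/Q_{jj}$, so
\[
\tr\big((E^T\Lambda E)^{-1}\big)\ge\sum_{j\le s'}\frac1{a_j^T\Lambda a_j}\ge\frac{(s/2)^2}{4su/N}=\frac{N(N-n)}{16B_N^2}.
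\]
Finally, let $H=n\log(eM/n)\ge\log M$. There are at most $e^H$ sets $S$, and $s^2/96\ge4H$. So the bound fails for some $S$ with probability at most $e^{-3H}\le M^{-3}$. Smaller sets only increase the posterior trace. A union bound over at most $M^2$ pairs $(n,N)$ and Lemma~\ref{lem:bayes} finish the proof.
\end{proof}

\subsection{Classification of Spectra}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
We take the three parts in reverse order.

(c) Choose $k_2<k_3<\cdots$ with $\gamma_{k_p}>9^p$. Theorem~\ref{thm:drop} gives an infinite set $\mathcal I$ along which $\Phi_n/\lambda_{n+1}\to\infty$. Apply Theorem~\ref{thm:single} to this set.

(b) If $\gamma_k$ is unbounded, then so is $C_n$, by (c) and \eqref{eq:lin}. If $\gamma_k\le\gamma$ for all $k$, take $k=\lfloor n/2\rfloor$ and $N=2n\le4(k+1)$ in Theorem~\ref{thm:upper} to get $C_n\le4\gamma^2$.

(a) Suppose that $\gamma_k\to1$, and fix $\epsilon\in(0,1)$. Take $k=\lfloor\epsilon n\rfloor$ and $N=\lceil n/\epsilon\rceil$. A bounded number of doublings carries $k+1$ past $N$, so $\lambda_{k+1}/\lambda_N\to1$. Theorem~\ref{thm:upper} gives $\limsup_nC_n\le(1-\epsilon)^{-2}$. As $C_n\ge1$ and $\epsilon$ is arbitrary, $C_n\to1$.

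Conversely, suppose that $C_n\to1$. By (b), $\gamma:=\sup_k\gamma_k$ is finite. Then $A_N\ge N/(2\lambda_{\lceil N/2\rceil})\ge N/(2\gamma\lambda_N)$, and so $A_{N-1}/A_N\to1$. The sample size in Theorem~\ref{thm:lower} is at least $\sum_{i\le N}(1-\lambda_N/\lambda_i)$, which tends to infinity because $\lambda_N\to0$. Since $B_N^2\le NA_N$, that theorem forces $B_N^2/(NA_N)\to1$. For $N=3k$ and $w_i=\lambda_i^{-1/2}$, we keep only the pairs with $i\le k$ and $j>2k$ to obtain
\[
NA_N-B_N^2=\sum_{i<j\le N}(w_j-w_i)^2\ge k\big(1-\gamma_k^{-1/2}\big)^2\sum_{2k<j\le N}w_j^2\ge\frac{NA_N}9\big(1-\gamma_k^{-1/2}\big)^2 .
\]
Hence $\gamma_k\to1$.
\end{proof}

\section{The Nystr\"om Method}

We use that $e_{n+1}/e_n$ is nondecreasing in each coordinate and Schur-concave on nonnegative vectors with $e_n>0$ \citep{moa,gs}.

\begin{proof}[Proof of Theorem~\ref{thm:nys}]
Write $\lambda^{(L)}=(\lambda_1,\dots,\lambda_L)$. By summability, $V_n(\lambda^{(L)})\to V_n(\lambda)$ as $L\to\infty$.

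\emph{The two-sided bound.} Apply Lemma~\ref{lem:round} to $\lambda^{(L)}$, and Lemma~\ref{lem:flat} to the resulting $c'$. This gives an admissible matrix for which any $n$ columns have error at least $V_n(\lambda^{(L)})/4$. Hence $W_n\ge V_n(\lambda)/4$.

Conversely, let an admissible $\Sigma$ have eigenvalues $c_1\ge\dots\ge c_m$. We may assume $m>n$. Fix $\epsilon\in(0,1)$. For large $L$, every tail sum of $(1-\epsilon)c$ is at most the corresponding tail sum of $\lambda^{(L)}$. Pad $(1-\epsilon)c$ with zeros and raise its first entry until the totals agree. The result majorizes $\lambda^{(L)}$, so $(1-\epsilon)V_n(c)\le V_n(\lambda^{(L)})$. Together with \eqref{eq:vs}, this proves $W_n\le V_n(\lambda)$.

\emph{Boundedness.} We first check that $k/r_k$ is bounded if and only if $T_k/T_{2k}$ is. If $j/r_j\le a$ for all $j$, then $T_{j+1}/T_j=1-1/r_j\ge1-a/j$. So $T_{2k}/T_k\ge(1-a/k)^k$ for $k>a$, and this tends to $e^{-a}$. If instead $T_k\le aT_{2k}$ for all $k$, then for $j\ge2$ and $k=\lfloor j/2\rfloor$,
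\[
(j/2)\lambda_{j+1}\le T_k\le a^2T_{4k}\le a^2T_j,
\]
and so $j/r_j\le2a^2$.

If $T_k\le aT_{2k}$ for all $k$, then \eqref{eq:gs} with $k=\lceil n/2\rceil$ gives $W_n\le2aT_n$. Otherwise, the spectrum $\tilde\lambda_i=T_{i-1}$ has unbounded doubling ratios. Let $\tilde B_N$ and $\tilde\Phi_n$ refer to this spectrum. By Theorem~\ref{thm:drop}, $\tilde\Phi_n/T_n$ is unbounded. For $N$ attaining $\tilde\Phi_n$, the numbers $c_i=\tilde\lambda_i^{1/2}/\tilde B_N$, $i\le N$, are nonincreasing and satisfy
\[
\sum_{i>k}c_i\le\tilde\lambda_{k+1}\sum_i\frac{c_i}{\tilde\lambda_i}=T_k .
\]
The matrix of Lemma~\ref{lem:flat} is therefore admissible, and $W_n\ge\tilde\Phi_n$.
\end{proof}

\end{document}
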